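\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\So}{\mathbf{S}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\PPA}{\mathbf{PPA}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nres}{N_{\mathrm{res}}}
\newcommand{\Nval}{N_{\mathrm{val}}}
\newcommand{\Ndist}{N_{\mathrm{dist}}}

\begin{document}
\title{Sharp Worst-Case Complexity of the Proximal Point Algorithm\\ under R-Continuity with an Arbitrary Modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}
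\maketitle

\begin{abstract}
We study the Proximal Point Algorithm $(\PPA)$ for convex functions whose inverse subdifferential is R-continuous at zero. For every modulus and every step size, we give explicit formulas for the worst-case number of iterations needed to reach a prescribed residual or objective gap. They are exact up to an additive logarithmic term. When $\rho(s)/s\to\infty$ as $s\to0$, where $\rho$ is the modulus, they give the exact leading term, and a single function attains it along a sequence of accuracies. For H\"older moduli we obtain the optimal constants, which are strictly larger than in dimension one. For the distance to the solution set we prove two-sided bounds whose main terms agree up to a factor $\sqrt2$ in the accuracy.
\end{abstract}

{\bf Keywords.} R-continuity, Proximal Point Algorithm, error bound, worst-case complexity, convergence rate

{\bf AMS Subject Classification.} 47H05, 49J53, 65K05, 90C25, 90C60

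\section{Introduction}\label{s1}
Throughout, $\Hi$ is a real Hilbert space with closed unit ball $\ball$, and $\dist(x,C)$ is the distance from $x$ to a set $C$. We write $a_+=\max\{a,0\}$ and $\ln^+a=(\ln a)_+$, and $a\sim b$ means that $a/b\to1$. Let $f:\Hi\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. We consider the inclusion
\begin{equation}\label{inclu}
0\in\partial f(x),
\end{equation}
whose solution set $\So$ is assumed nonempty, and we put $f^*=\min f$. The Proximal Point Algorithm $(\PPA)$ of Martinet \cite{Martinet} and Rockafellar \cite{Rockafellar} with steps $\gamma_n>0$ is
\begin{equation}\label{ppa}
x_n=(\mathbf{Id}+\gamma_n\partial f)^{-1}(x_{n-1}),\qquad v_n:=\frac{x_{n-1}-x_n}{\gamma_n}\in\partial f(x_n).
\end{equation}
We call $\|v_n\|$ the residual and set $t_n=\gamma_1+\dots+\gamma_n$. Following Le \cite{Le}, the mapping $(\partial f)^{-1}$ is \emph{R-continuous at zero} with modulus $\rho$ and radius $\sigma>0$ if
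\begin{equation}\label{rcont}
(\partial f)^{-1}(v)\subset\So+\rho(\|v\|)\ball\qquad\text{whenever }\|v\|\le\sigma,
\end{equation}
where $\rho$ is nondecreasing and $\lim_{s\to0^+}\rho(s)=\rho(0)=0$. Under this assumption and with $\gamma_n\equiv\gamma$, the main theorem of Le and Th\'era \cite{LT} states that
\begin{equation}\label{LTrate}
\|x_{n+1}-x_n\|=o(n^{-1/2}),\quad \dist(x_n,\So)\le\rho\big(o(n^{-1/2})\big),\quad f(x_n)-f^*\le\rho\big(o(n^{-1/2})\big)\,o(n^{-1/2}),
\end{equation}
and that the convergence is linear if $\rho(s)=Ls$ and $\gamma>2L$. R-continuity has since been applied to other algorithms \cite{LMT1,LMT2}. Here we ask what the best possible form of \eqref{LTrate} is.

Several results are already stronger than \eqref{LTrate}. Suppose that $\dist(x_0,\So)\le D$. Without any regularity, the classical estimates of G\"uler \cite{Guler} have the tight forms
\begin{equation}\label{plain}
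f(x_n)-f^*\le\frac{D^2}{4t_n},\qquad \|v_n\|\le\frac D{t_n},
\end{equation}
due respectively to Taylor, Hendrickx and Glineur \cite{THG} and to Gu and Yang \cite{GY}. A common proof is given in \cite{BT}. For a Lipschitz modulus, linear convergence for every $\gamma$ goes back to Luque \cite{Luque}. For a H\"older modulus $\rho(s)=Ls^\theta$, $0<\theta<1$, rates for monotone operators are given in \cite{Luque,LM}. For subdifferentials the optimal exponents are known and are attained by powers of $|x|$ (see \cite{GRV} and \cite[Section 8.4]{JSY}). For general moduli, upper bounds follow from Fej\'er monotonicity \cite{KLN,LL}. Under a Kurdyka--{\L}ojasiewicz inequality they also follow from the comparison with a one-dimensional proximal sequence of Bolte, Nguyen, Peypouquet and Suter \cite{BNPS}. The asymptotics on the real line are studied in \cite{BDNP}. To our knowledge, the leading term of the worst-case complexity under \eqref{rcont} has not been determined, even for $\rho(s)=\sqrt s$.

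We determine it for the residual and for the objective gap. Let $\varphi$ be the generalized inverse of $\rho$, defined in \eqref{phi} below, and set
\begin{equation}\label{TV}
T(\eps):=\int_0^D\frac{s\,ds}{\Big(2\int_0^su\max\{\varphi(u),\eps\}^2\,du\Big)^{1/2}},\qquad
V(\delta):=\max_{\eps>0}\Big\{T(\eps)-\frac{\delta}{\eps^2}\Big\}.
\end{equation}
Our main result (Theorem \ref{main}) says that the worst-case numbers of iterations needed to obtain $\|v_n\|\le\eps$ and $f(x_n)-f^*\le\delta$ satisfy
\[
0\le\Nres(\eps)-\frac{T(\eps)}\gamma\le1+2\ln^+\frac{\varphi(D)}\eps,\qquad
0\le\Nval(\delta)-\frac{V(\delta)}\gamma\le1+2\ln^+\frac{D\varphi(D)}\delta .
\]
No continuity, concavity or regular variation of $\rho$ is assumed. The logarithms are negligible whenever $\rho(s)/s\to\infty$ as $s\to0$, and one fixed function then attains the leading terms along a sequence of accuracies (Theorem \ref{single}). For the distance we obtain two-sided bounds, but not the exact constant.

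The worst case is not one-dimensional. For $\rho(s)=L\sqrt s$, the worst objective gap is asymptotically more than $2.7$ times the worst one on the real line (Example \ref{exh}). For a logarithmic modulus, even the order of the number of iterations needed to come close to $\So$ is larger than on the line (Example \ref{exl}).

Section \ref{s2} collects the basic inequalities. In Section \ref{s3} we study $T$ and $V$ and construct the extremal functions. The convergence rates are proved in Section \ref{s4}, and Section \ref{s5} lists what remains open.

\section{Mathematical preliminaries}\label{s2}
We fix a modulus $\rho$, a radius $\sigma\in(0,+\infty]$ and a number $D>0$. We put $\rho(s):=+\infty$ for $s>\sigma$. If $\sigma=+\infty$, we assume that $\rho$ is unbounded. Since $\So$ is closed and convex, \eqref{rcont} then reads
\begin{equation}\label{eb}
\dist(x,\So)\le\rho(\|v\|)\qquad\text{for all }x\in\Hi,\ v\in\partial f(x).
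\end{equation}

\begin{definition}
A problem $(f,x_0)$, posed in any real Hilbert space, is \emph{admissible} if $f$ is proper, lower semicontinuous and convex, $\So\ne\emptyset$, \eqref{eb} holds and $\dist(x_0,\So)\le D$.
\end{definition}

For $r\ge0$ and $\eps>0$, let
\begin{equation}\label{phi}
\varphi(r):=\inf\{s\ge0:\rho(s)\ge r\},\qquad \varphi_\eps(r):=\max\{\varphi(r),\eps\},\qquad \Phi(r):=\int_0^r\varphi(u)\,du .
\end{equation}

\begin{proposition}\label{inverse}
The function $\varphi$ is finite, nondecreasing and left-continuous, and it vanishes only at $0$. Moreover,
\begin{equation}\label{galois}
s>\varphi(r)\ \Longrightarrow\ \rho(s)\ge r\ \Longrightarrow\ s\ge\varphi(r).
\end{equation}
In particular, \eqref{eb} implies that $\|v\|\ge\varphi(\dist(x,\So))$ for all $v\in\partial f(x)$. Conversely, if this inequality holds strictly whenever $x\notin\So$, then \eqref{eb} holds.
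\end{proposition}
\begin{proof}
Finiteness, monotonicity and \eqref{galois} follow from the definition, and $\varphi(r)>0$ for $r>0$ because $\rho(0^+)=0$. If $r_k\uparrow r$ and $s>\lim_k\varphi(r_k)$, then $\rho(s)\ge r_k$ for all $k$, so $s\ge\varphi(r)$. This proves left continuity. The last two assertions follow from \eqref{galois}.
\end{proof}

For a sequence generated by \eqref{ppa} we write $d_k=\dist(x_k,\So)$ and $\Delta_k=f(x_k)-f^*$, allowing $\Delta_0=+\infty$. The following inequalities are classical (see, e.g., \cite{Guler}).

\begin{lemma}\label{basic}
For every $k\ge1$ we have $\|v_{k+1}\|\le\|v_k\|$, $\Delta_k\le\|v_k\|d_k$, and
\begin{equation}\label{two}
\Delta_{k-1}\ge\Delta_k+\gamma_k\|v_k\|^2,\qquad d_{k-1}^2\ge d_k^2+2\gamma_k\Delta_k+\gamma_k^2\|v_k\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Monotonicity of $\partial f$ gives $\langle v_k-v_{k+1},v_{k+1}\rangle\ge0$, hence the first claim. The subgradient inequality at $x_k$ gives the first inequality in \eqref{two}, and also $\Delta_k\le\langle v_k,x_k-z\rangle$ for all $z\in\So$. Thus $\Delta_k\le\|v_k\|d_k$ and
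\[
\|x_{k-1}-z\|^2=\|x_k-z\|^2+2\gamma_k\langle v_k,x_k-z\rangle+\gamma_k^2\|v_k\|^2\ge d_k^2+2\gamma_k\Delta_k+\gamma_k^2\|v_k\|^2 .
\]
It remains to minimize over $z\in\So$.
\end{proof}

The next lemma is an instance of the known passage from slope estimates to growth estimates \cite{CM}. We include a proof because $\varphi$ may be discontinuous.

\begin{lemma}\label{growth}
If \eqref{eb} holds, then $f(x)-f^*\ge\Phi(\dist(x,\So))$ for all $x\in\Hi$.
\end{lemma}
\begin{proof}
We may suppose that $f(x)$ is finite. Run $\PPA$ from $x_0=x$ with constant step $\gamma$. By \eqref{two}, $\sum_k\gamma\|v_k\|^2\le\Delta_0$. Hence $v_k\to0$, so $d_k\to0$ by \eqref{eb}. Also $0\le d_{k-1}-d_k\le\gamma\|v_k\|\le\eta:=\sqrt{\gamma\Delta_0}$. Therefore
\[
\Delta_0\ge\sum_{k\ge1}\varphi(d_k)(d_{k-1}-d_k)\ge\int_0^{d_0}\varphi\big((s-\eta)_+\big)\,ds=\Phi\big((d_0-\eta)_+\big).
\]
Now let $\gamma\to0$.
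\end{proof}

\section{Time Functions and Extremal Problems}\label{s3}
\begin{definition}
A \emph{profile} is a nondecreasing function $\psi:[0,D]\to[0,\infty)$ which is positive and left-continuous on $(0,D]$. For $0\le r\le D$ we set
\[
W_\psi(r):=2\int_0^ru\,\psi(u)^2\,du,\qquad \Theta_\psi(r):=\int_r^D\frac{s\,ds}{\sqrt{W_\psi(s)}} ,
\]
and we call $\Theta_\psi$ the \emph{time function} of $\psi$.
\end{definition}
The value $\Theta_\psi(r)$ is finite for $r>0$ and is nonincreasing in $\psi$, and $\Theta_{\lambda\psi}=\Theta_\psi/\lambda$ for $\lambda>0$. In this notation $T(\eps)=\Theta_{\varphi_\eps}(0)$. We first compare $T$ with a simpler integral of the modulus.

\begin{proposition}\label{propT}
The functions in \eqref{TV} have the following properties.\\
a) $T$ is nonincreasing and $T(\eps)\le D/\eps$. For $\delta>0$ the maximum defining $V(\delta)$ is attained and positive, and each maximizer $\eps$ satisfies $T(\eps)\le4V(\delta)$.\\
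b) $I(\eps)\le T(\eps)\le\sqrt2\,I(\eps)$, where
\[
I(\eps):=\int_0^D\frac{dr}{\varphi_\eps(r)}=\int_\eps^\infty\frac{\min\{\rho(s),D\}}{s^2}\,ds .
\]
c) $\eps T(\eps)\to0$ as $\eps\to0$. If $\rho(s)/s\to\infty$ as $s\to0$, then $T(\eps)/\ln(1/\eps)\to\infty$ and $V(\delta)/\ln(1/\delta)\to\infty$ as $\eps,\delta\to0$.
\end{proposition}
\begin{proof}
a) As $\eps$ increases, $\varphi_\eps$ increases and $\varphi_\eps/\eps$ decreases. So $T(\eps)$ is nonincreasing and $\eps T(\eps)$ is nondecreasing, and in particular $T$ is continuous. We have $T(\eps)\le D/\eps$, with equality for $\eps\ge\varphi(D)$. Thus $T(\eps)-\delta/\eps^2$ tends to $-\infty$ at $0$, is positive for large $\eps$ and tends to $0$ at infinity. It therefore has a positive maximum. At a maximizer $\delta/\eps^2\le T(\eps)$, whence
\[
V(\delta)\ge T(2\eps)-\frac{\delta}{4\eps^2}\ge\frac{T(\eps)}2-\frac{T(\eps)}4 .
\]
b) The two expressions for $I$ agree by \eqref{galois} and Fubini's theorem, since $1/\varphi_\eps(r)=\int_\eps^\infty\mathbf 1_{\{s>\varphi(r)\}}s^{-2}ds$. Put $\psi=\varphi_\eps$. The lower bound follows from $W_\psi(s)\le s^2\psi(s)^2$. The upper bound is a Hardy-type inequality, proved in the usual way. H\"older's inequality applied to $u^3=(u\psi^2)^{1/3}(u^4/\psi)^{2/3}$ gives
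\[
\frac{s^4}4\le\Big(\frac{W_\psi(s)}2\Big)^{1/3}\Big(\int_0^s\frac{u^4\,du}{\psi(u)}\Big)^{2/3},\quad\text{that is,}\quad
\frac s{\sqrt{W_\psi(s)}}\le\frac{4\sqrt2}{s^5}\int_0^s\frac{u^4\,du}{\psi(u)} .
\]
Integrate over $(0,D)$ and use $\int_u^Ds^{-5}ds\le u^{-4}/4$.

\noindent c) By dominated convergence, $\eps I(\eps)=\int_1^\infty\min\{\rho(\eps u),D\}u^{-2}du\to0$. If $\rho(s)/s\to\infty$, the second expression for $I$ shows that $I(\eps)/\ln(1/\eps)\to\infty$. We conclude by b) and the inequality $V(\delta)\ge T(\sqrt\delta)-1$.
\end{proof}

For the distance to $\So$ we shall use $\Theta:=\Theta_\varphi$ and
\begin{equation}\label{Lambda}
\Lambda(r):=\int_r^D\frac{s\,ds}{\big(\Phi(r)^2+2\int_r^su\,\varphi(u)^2du\big)^{1/2}},\qquad0<r<D .
\end{equation}

\begin{proposition}\label{propL}
For $0<r<D$ we have $\Lambda(r)\le\Theta(r/\sqrt2)$.
\end{proposition}
\begin{proof}
Let $q=r/\sqrt2$, and let $\nu$ be the measure with $\varphi(u)=\nu([0,u))$. Minkowski's integral inequality in $L^2([0,q],2u\,du)$ and the bound $w+\sqrt{q^2-w^2}\le r$ give
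\[
\sqrt{W_\varphi(q)}\le\int_{[0,q)}\sqrt{q^2-w^2}\,d\nu(w)\le\int_{[0,r)}(r-w)\,d\nu(w)=\Phi(r).
\]
For $s\in[r,D]$ put $\tilde s=\sqrt{s^2-q^2}\in[q,D]$. Since $\varphi$ is nondecreasing, the same substitution in the variable $u$ gives $\int_r^su\varphi(u)^2du\ge\int_q^{\tilde s}u\varphi(u)^2du$. So the denominator in \eqref{Lambda} is at least $\sqrt{W_\varphi(\tilde s)}$. As $s\,ds=\tilde s\,d\tilde s$, the claim follows.
\end{proof}

We now show that every time function is realized by $\PPA$, for all step sizes at once. We use soft thresholding, for which proximal steps and the subgradient flow are well known to coincide (see \cite{Burger} for this phenomenon). The construction consists in choosing a measure and an invariant convex set so that the error bound holds at every point.

\begin{theorem}\label{extremal}
Let $\psi$ be a profile and $\tau=\Theta_\psi(0)\in(0,+\infty]$. For $0\le t<\tau$, define $R(t)\in(0,D]$ by $\Theta_\psi(R(t))=t$ and put $a(t)=\psi(R(t))$. For $t\ge\tau$, put $R(t)=a(t)=0$. There exist a Hilbert space, a proper lower semicontinuous convex function $f$ on it with $\So=\{0\}$, $f^*=0$ and ${\rm dom}\,f\subset D\ball$, and a point $x_0$ of norm $D$, such that:\\
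a) $\|v\|\ge\psi(\|x\|)$ whenever $x\ne0$ and $v\in\partial f(x)$;\\
b) for all steps $(\gamma_k)$ and all $n\ge1$,
\[
\|x_n\|=R(t_n),\qquad f(x_n)=\int_{t_n}^\infty a(s)^2ds,\qquad\|v_n\|\ge a(t_n).
\]
If $\psi>\varphi$ on $(0,D]$, then $(f,x_0)$ is admissible.
\end{theorem}
\begin{proof}
Put $F=\sqrt{W_\psi(R)}$. On $[0,\tau)$ the function $R$ is $C^1$ with $RR'=-F$. Hence $F$ is locally Lipschitz there, and $F'=R\psi(R)^2R'/F=-a^2$ outside a countable set. Both $R$ and $F$ tend to $0$ as $t\uparrow\tau$. Thus, for all $t\ge0$,
\begin{equation}\label{FR}
F(t)=\int_t^\infty a(s)^2ds,\qquad R(t)^2=2\int_t^\infty F(s)\,ds=2\int_t^\infty(s-t)a(s)^2ds .
\end{equation}
The function $a$ is nonincreasing and right-continuous, and it tends to $0$ by \eqref{FR}. So there is a finite Borel measure $\mu$ on $(0,\infty)$ with $\mu((t,\infty))=a(t)^2$ for all $t\ge0$. Let $\Hi=L^2(\mu)$ and $y_t(\xi)=(\xi-t)_+$. By Fubini's theorem and \eqref{FR},
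\begin{equation}\label{yt}
\langle\mathbf 1,y_t\rangle=F(t),\qquad\|y_t\|=R(t).
\end{equation}
Let $C$ be the set of elements of $\Hi$ represented by a nondecreasing $1$-Lipschitz function on $[0,\infty)$ that vanishes at $0$. It is convex, and $0\le x\le y_0$ for all $x\in C$, so $C\subset D\ball$. By the Arzel\`a--Ascoli theorem and dominated convergence, $C$ is compact. Define
\[
f(x)=\langle\mathbf 1,x\rangle\ \text{ if }x\in C,\qquad f(x)=+\infty\ \text{ otherwise},\qquad x_0=y_0 .
\]
Then $f$ is proper, lower semicontinuous, convex and nonnegative, and it vanishes only at $0$. Note that $(x-h)_+\in C$ for all $x\in C$ and $h>0$.

a) Let $x\in C\setminus\{0\}$, fix a representative as above, and let $t$ be its largest zero. Then $0\le x\le y_t$, so $0<\|x\|\le R(t)$ and $t<\tau$. Let $v\in\partial f(x)$. The subgradient inequality, tested at $(x-h)_+$ and divided by $h$, gives
\[
\langle\mathbf 1,w_h\rangle\le\langle v,w_h\rangle,\qquad w_h:=\min\{x/h,1\}.
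\]
As $h\downarrow0$, $w_h\to\mathbf 1_{(t,\infty)}$ in $\Hi$. Hence $a(t)^2\le\|v\|a(t)$, and so $\|v\|\ge\psi(R(t))\ge\psi(\|x\|)$.

b) The point $(\mathbf{Id}+h\partial f)^{-1}(x)$ is the projection of $x-h\mathbf 1$ onto $C$. The projection of $x-h\mathbf 1$ onto the larger set of nonnegative functions is $(x-h)_+$. If $x\in C$, this point lies in $C$, so the two projections agree. By induction $x_n=y_{t_n}$, and b) follows from \eqref{FR}, \eqref{yt} and a).

The last assertion follows from a) and Proposition \ref{inverse}.
\end{proof}

\section{Sharp Convergence Rate of $\PPA$ under R-Continuity}\label{s4}
Read backwards from the last iterate, the two inequalities \eqref{two} are a discrete form of the second-order inequality $U''\ge\psi(\sqrt{2U})^2$ with $U=d^2/2$. However, the error bound is available only at the end of each step. The following lemma compensates for this by shortening the steps, at a total cost which is logarithmic. We write $\bar\gamma_n=\max_{k\le n}\gamma_k$.

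\begin{lemma}\label{key}
Let $\psi$ be a profile, $n\ge1$ and $d_0\le D$. Suppose that $\|v_k\|\ge\psi(d_k)>0$ for $1\le k\le n$. If $0\le r\le d_n$ and $0\le F\le\Delta_n$, then
\[
t_n\le\int_r^D\frac{s\,ds}{\big(F^2+2\int_r^su\,\psi(u)^2du\big)^{1/2}}+2\bar\gamma_n\ln\frac{\psi(D)}{\psi(d_n)} .
\]
\end{lemma}
\begin{proof}
Put $b_k=\psi(d_k)^2$, so that $b_0\ge\dots\ge b_n>0$. Let
\[
h_k=\gamma_k\frac{b_k}{b_{k-1}}\in(0,\gamma_k],\qquad \tau_n=0,\qquad\tau_{k-1}=\tau_k+h_k\quad(1\le k\le n).
\]
Define $U\in C^1([0,\tau_0])$ by $U(0)=r^2/2$, $U'(0)=F$ and $U''=b_{k-1}$ on $(\tau_k,\tau_{k-1})$. We claim that
\begin{equation}\label{induction}
U'(\tau_k)\le\Delta_k\quad\text{and}\quad U(\tau_k)\le d_k^2/2\qquad(0\le k\le n).
\end{equation}
This holds for $k=n$. Suppose that it holds for some $k\ge1$. Since $h_kb_{k-1}=\gamma_kb_k\le\gamma_k\|v_k\|^2$, the inequalities \eqref{two} give
\begin{align*}
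U'(\tau_{k-1})&=U'(\tau_k)+h_kb_{k-1}\le\Delta_k+\gamma_k\|v_k\|^2\le\Delta_{k-1},\\
U(\tau_{k-1})&=U(\tau_k)+h_kU'(\tau_k)+\tfrac12h_k^2b_{k-1}\le\tfrac12d_k^2+\gamma_k\Delta_k+\tfrac12\gamma_k^2\|v_k\|^2\le\tfrac12d_{k-1}^2 .
\end{align*}
This proves \eqref{induction}.

The function $z=\sqrt{2U}$ is strictly increasing, and $z\le d_{k-1}$ on $(\tau_k,\tau_{k-1})$ by \eqref{induction}. Thus $U''\ge\psi(z)^2$ except at finitely many points. Multiplying by $2U'=2zz'$ and integrating, we get
\[
(zz')^2\ge F^2+2\int_r^zu\,\psi(u)^2du>0\qquad\text{on }(0,\tau_0].
\]
Since $z(0)=r$ and $z(\tau_0)\le D$, separation of variables shows that $\tau_0$ is at most the integral in the statement. Finally, $1-y\le\ln(1/y)$ for $y\in(0,1]$, so
\[
t_n-\tau_0=\sum_{k=1}^n\gamma_k\Big(1-\frac{b_k}{b_{k-1}}\Big)\le\bar\gamma_n\ln\frac{b_0}{b_n}\le2\bar\gamma_n\ln\frac{\psi(D)}{\psi(d_n)} .\qedhere
\]
\end{proof}

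\begin{theorem}\label{upper}
Let $(f,x_0)$ be admissible, let the steps be arbitrary, and let $n\ge1$.\\
a) If $v_n\ne0$, then
\begin{equation}\label{master}
t_n+\frac{f(x_n)-f^*}{\|v_n\|^2}\le T(\|v_n\|)+2\bar\gamma_n\ln^+\frac{\varphi(D)}{\|v_n\|} .
\end{equation}
b) If $0<r<D$ and $\dist(x_n,\So)\ge r$, then $t_n\le\Lambda(r)+2\bar\gamma_n\ln\big(\varphi(D)/\varphi(r)\big)$.
\end{theorem}
\begin{proof}
a) Let $\eps=\|v_n\|$ and $\psi=\varphi_\eps$. By Proposition \ref{inverse} and Lemma \ref{basic}, we have $\|v_k\|\ge\psi(d_k)$ for $1\le k\le n$, and $\psi=\eps$ on $[0,d_n]$. Apply Lemma \ref{key} with $F=\Delta_n$ and $r=\Delta_n/\eps\le d_n$. Since $W_\psi(s)=\eps^2s^2$ on $[0,r]$, we have $F^2=W_\psi(r)$. So the integral in the lemma equals
\[
\Theta_\psi(r)=T(\eps)-r/\eps=T(\eps)-\Delta_n/\eps^2 .
\]
b) Apply Lemma \ref{key} with $\psi=\varphi$ and $F=\Phi(r)$, which is allowed by Lemma \ref{growth}.
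\end{proof}

\begin{remark}
Without R-continuity, the proof of a) applies with $\psi\equiv\|v_n\|$. It gives $t_n\|v_n\|^2+\Delta_n\le D\|v_n\|$, which contains both bounds \eqref{plain} of \cite{THG,GY}.
\end{remark}

From now on $\gamma_n\equiv\gamma$. Let $\Nres(\eps)$ be the least $n\ge1$ such that $\|v_n\|\le\eps$ for every admissible problem. Define $\Nval(\delta)$ and $\Ndist(r)$ in the same way from the conditions $f(x_n)-f^*\le\delta$ and $\dist(x_n,\So)\le r$. By Lemma \ref{basic}, each of these conditions persists once it holds.

\begin{theorem}\label{main}
For every $\gamma>0$ the following hold.\\
a) For all $\eps>0$,
\[
\frac{T(\eps)}\gamma\le\Nres(\eps)\le\frac{T(\eps)}\gamma+1+2\ln^+\frac{\varphi(D)}\eps .
\]
b) For all $\delta>0$,
\[
\frac{V(\delta)}\gamma\le\Nval(\delta)\le\frac{V(\delta)}\gamma+1+2\ln^+\frac{D\varphi(D)}\delta .
\]
c) For all $r\in(0,D)$,
\[
\frac{\Theta(r)}\gamma\le\Ndist(r)\le\frac{\Lambda(r)}\gamma+1+2\ln\frac{\varphi(D)}{\varphi(r)},\qquad\text{where }\Lambda(r)\le\Theta(r/\sqrt2).
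\]
d) If $\rho(s)/s\to\infty$ as $s\to0$, then $\Nres(\eps)\sim T(\eps)/\gamma$ and $\Nval(\delta)\sim V(\delta)/\gamma$ as $\eps,\delta\to0$.
\end{theorem}
\begin{proof}
a) If $\|v_n\|>\eps$, then \eqref{master} and the monotonicity of $T$ give $n\le T(\eps)/\gamma+2\ln^+(\varphi(D)/\eps)$. This proves the upper bound. Conversely, let $\gamma n<T(\eps)$ and choose $\lambda>1$ with $\gamma n<T(\eps)/\lambda$. Theorem \ref{extremal} with $\psi=\lambda\varphi_\eps$ gives an admissible problem with $\tau=T(\eps)/\lambda$ and $a\ge\lambda\eps$ on $[0,\tau)$. For this problem $\|v_n\|>\eps$.

\noindent b) If $\Delta_n>\delta$, then $\|v_n\|>\delta/D$ by Lemma \ref{basic}, and \eqref{master} gives
\[
\gamma n\le T(\|v_n\|)-\frac\delta{\|v_n\|^2}+2\gamma\ln^+\frac{D\varphi(D)}\delta\le V(\delta)+2\gamma\ln^+\frac{D\varphi(D)}\delta .
\]
Conversely, let $\gamma n<V(\delta)$. Choose $\eps>0$ and $\lambda>1$ with $\gamma n<T(\eps)/\lambda-\delta/\eps^2$. The problem associated with $\psi=\lambda\varphi_\eps$ satisfies $\Delta_n\ge\eps^2(T(\eps)/\lambda-\gamma n)>\delta$.

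\noindent c) The upper bounds follow from Theorem \ref{upper} b) and Proposition \ref{propL}. If $\gamma n<\Theta(r)$, choose $\lambda>1$ with $\gamma n<\Theta(r)/\lambda$. The problem associated with $\psi=\lambda\varphi$ satisfies $d_n=R(\gamma n)>r$.

\noindent d) Combine a) and b) with Proposition \ref{propT} c).
\end{proof}

\begin{remark}
\begin{enumerate}
\item By Proposition \ref{propT} c), $\Nres(\eps)=o(1/\eps)$ for every modulus. Hence $o(n^{-1/2})$ can be replaced by $o(n^{-1})$ everywhere in \eqref{LTrate}, uniformly over admissible problems.
\item For the flow $\dot x\in-\partial f(x)$ with $x_0\in\overline{{\rm dom}\,f}$, the worst-case times needed to obtain $\dist(0,\partial f(x(t)))\le\eps$ and $f(x(t))-f^*\le\delta$ are exactly $T(\eps)$ and $V(\delta)$. Indeed, $x(t)$ is the strong limit of the $n$-th iterate with step $t/n$ \cite{Brezis}. The upper bounds pass to the limit because $f$ and $\dist(0,\partial f(\cdot))$ are lower semicontinuous. The lower bounds hold because the flow in Theorem \ref{extremal} is $x(t)=y_t$.
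\item The logarithm cannot be dropped from a) for all moduli. If $\rho(s)=Ls$, then $T(\eps)\le\sqrt2L\ln(1/\eps)+O(1)$ by Proposition \ref{propT} b), and we recover linear convergence for every $\gamma$. The function $x^2/(2L)$ needs $\ln(1/\eps)/\ln(1+\gamma/L)+O(1)$ iterations. For large $\gamma/L$ this exceeds $T(\eps)/\gamma$ by a positive multiple of $\ln(1/\eps)$.
\item The lower bound needs only a moderate dimension. Let $\eps<\varphi(D)$ and $q=(\varphi(D)/\eps)^{1/m}$, and round $\varphi_\eps$ up to the values $\eps q,\dots,\eps q^m$. The measure in Theorem \ref{extremal} then has at most $m$ atoms. So the lower bound in a) holds in $\R^m$ with $T(\eps)/q$ in place of $T(\eps)$.
\end{enumerate}
\end{remark}

The extremal problems used above depend on the accuracy, whereas \eqref{LTrate} concerns a fixed problem. The next result shows that fixing the problem does not improve the leading term.

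\begin{theorem}\label{single}
Suppose that $\rho(s)/s\to\infty$ as $s\to0$. There is one admissible problem such that, for every $\gamma>0$, the first indices $n_{\rm res}(\eps)\ge1$ and $n_{\rm val}(\delta)\ge1$ at which $\|v_n\|\le\eps$ and $\Delta_n\le\delta$ satisfy
\[
\limsup_{\eps\to0}\frac{\gamma\,n_{\rm res}(\eps)}{T(\eps)}=\limsup_{\delta\to0}\frac{\gamma\,n_{\rm val}(\delta)}{V(\delta)}=1 .
\]
\end{theorem}
\begin{proof}
Both upper limits are at most $1$ by Theorem \ref{main} d). Put $r_1=D$ and $\eps_0=1$. Given $r_k$ and $\eps_{k-1}$, choose $\delta_k\in(0,1/k)$ and a maximizer $\eps_k$ for $V_k:=V(\delta_k)$ such that
\[
V_k\ge k\,(1+\Theta(r_k))\qquad\text{and}\qquad\eps_k\le\eps_{k-1}/2 .
\]
This is possible because $V(\delta)\to\infty$ as $\delta\to0$ and $V_k\le T(\eps_k)\le D/\eps_k$. Then put $r_{k+1}=\min\{r_k/2,\eps_k\}$. Define $\psi(0)=0$ and
\[
\psi(r)=(1+r/D)\,\varphi_{\eps_k}(r)\qquad\text{for }r_{k+1}<r\le r_k .
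\]
This is a profile with $\psi>\varphi$ on $(0,D]$. We take the admissible problem given by Theorem \ref{extremal}.

Let $\lambda_k=1+r_k/D$, which tends to $1$, and $\tau_k=\Theta_\psi(r_{k+1})$. Since $\psi\le\lambda_k\varphi_{\eps_k}$ on $[0,r_k]$,
\[
\lambda_k\tau_k\ge\int_{r_{k+1}}^{r_k}\frac{s\,ds}{\sqrt{W_{\varphi_{\eps_k}}(s)}}\ge T(\eps_k)-\frac{r_{k+1}}{\eps_k}-\Theta(r_k)\ge\Big(1-\frac1k\Big)T(\eps_k).
\]
Moreover $a>\eps_k$ on $[0,\tau_k)$. Theorem \ref{extremal} b) therefore gives
\[
\gamma\,n_{\rm res}(\eps_k)\ge\tau_k\ge(1-o(1))T(\eps_k),\qquad
\gamma\,n_{\rm val}(\delta_k)\ge\tau_k-\frac{\delta_k}{\eps_k^2}\ge V_k-o(T(\eps_k)).
\]
Since $T(\eps_k)\le4V_k$ by Proposition \ref{propT} a), both upper limits equal $1$.
\end{proof}

For H\"older moduli, Theorem \ref{main} gives the optimal constants in front of the known powers of $n$.

\begin{corollary}\label{holder}
Let $\rho(s)=Ls^\theta$ on $[0,\sigma]$, with $L>0$ and $0<\theta<1$. Put $p=1/\theta$ and
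\[
Q(c)=\sqrt{p+1}\int_1^\infty\frac{u\,du}{\sqrt{u^{2p+2}+c}}\quad(c>-1),\qquad K=1+Q(p).
\]
With suprema taken over all admissible problems, we have, as $n\to\infty$,
\[
\sup\|v_n\|\sim\Big(\frac{KL}{\gamma n}\Big)^{\frac1{1-\theta}},\qquad
\sup\,\big(f(x_n)-f^*\big)\sim\frac{(1-\theta)KL}2\Big(\frac{(1+\theta)KL}{2\gamma n}\Big)^{\frac{1+\theta}{1-\theta}} .
\]
Moreover $\sup\dist(x_n,\So)=\big(\kappa_nL^p/(\gamma n)\big)^{\frac\theta{1-\theta}}$, where $Q(0)-o(1)\le\kappa_n\le Q\big(-\frac p{p+1}\big)+o(1)$.
\end{corollary}
\begin{proof}
We have $\varphi(r)=(r/L)^p$ for $r\le r_0:=\min\{D,L\sigma^\theta\}$. The contributions of $[r_0,D]$ to $T(\eps)$, $\Theta(r)$ and $\Lambda(r)$ stay bounded as $\eps,r\to0$. Let $r_\eps=L\eps^\theta$. For $r_\eps u\le r_0$,
\[
W_{\varphi_\eps}(r_\eps u)=\eps^2r_\eps^2u^2\ \text{ if }u\le1,\qquad
W_{\varphi_\eps}(r_\eps u)=\eps^2r_\eps^2\,\frac{u^{2p+2}+p}{p+1}\ \text{ if }u\ge1 .
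\]
The part of $Q(p)$ beyond $u=r_0/r_\eps$ is $O(\eps^{1-\theta})$. Hence $T(\eps)-KL\eps^{\theta-1}$ is bounded near $0$, and so on all of $(0,\infty)$. Maximizing $KL\eps^{\theta-1}-\delta\eps^{-2}$, we obtain
\[
V(\delta)=\frac{(1+\theta)KL}2\Big(\frac{(1-\theta)KL}{2\delta}\Big)^{\frac{1-\theta}{1+\theta}}+O(1).
\]
In the same way, the substitution $s=ru$ gives $\Theta(r)\sim Q(0)L^pr^{1-p}$ and $\Lambda(r)\sim Q(-\frac p{p+1})L^pr^{1-p}$. Now $\sup\|v_n\|\le\eps$ if and only if $n\ge\Nres(\eps)$, and likewise for the other two quantities. The assertions follow by inverting the estimates of Theorem \ref{main}.
\end{proof}

\begin{remark}\label{line}
If $\Hi=\R$, the iterates move monotonically towards the nearest point of $\So$, so $d_{k-1}-d_k=\gamma\|v_k\|$. Under the assumptions of Lemma \ref{key} this gives $\int_{d_k}^{d_{k-1}}ds/\psi(s)\ge\gamma\psi(d_k)/\psi(d_{k-1})$, and hence
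\[
\gamma n\le\int_{d_n}^D\frac{ds}{\psi(s)}+\gamma\ln\frac{\psi(D)}{\psi(d_n)} .
\]
Since $\Delta_n\le\|v_n\|d_n$, inequality \eqref{master} holds on the line with $I$ in place of $T$. For a H\"older modulus this replaces $K$ by $1/(1-\theta)=1+1/(p-1)$. That constant is strictly smaller than $K$, because $u^{2p+2}+p<(p+1)u^{2p+2}$ for $u>1$.
\end{remark}

\begin{example}\label{exh}
Let $\rho(s)=L\sqrt s$. Then $K=1+\sqrt3\int_0^1(1+2y^6)^{-1/2}dy\approx2.58$, and
\[
\sup\|v_n\|\sim\frac{K^2L^2}{(\gamma n)^2},\qquad\sup\,\big(f(x_n)-f^*\big)\sim\frac{27K^4L^4}{256(\gamma n)^3} .
\]
On the line the corresponding upper bounds hold with $2$ in place of $K$, and $(K/2)^4\approx2.78$. The worst-case distance is $\kappa_nL^2/(\gamma n)$, where $\kappa_n$ lies asymptotically between $Q(0)=\sqrt3$ and $Q(-2/3)\approx1.85$.
\end{example}

\begin{example}\label{exl}
Let $\rho(s)=1/\ln(1/s)$, $\sigma=1/e$ and $D=1$, so that $\varphi(r)=e^{-1/r}$ on $(0,1]$. By l'H\^opital's rule, $W_\varphi(r)\sim r^3e^{-2/r}$ and $\Theta(r)\sim r^{3/2}e^{1/r}$ as $r\to0$. Also $2\int_r^su\varphi(u)^2du\ge r^3(e^{-2/s}-e^{-2/r})$. Substitute $w=1/r-1/s$ in \eqref{Lambda} and note that $s/r\le1+w$. Dominated convergence gives
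\[
\Lambda(r)\le r^{3/2}e^{1/r}\int_0^{1/r-1}\frac{(s/r)^3\,dw}{\sqrt{e^{2w}-1}}=\Big(\frac\pi2+o(1)\Big)r^{3/2}e^{1/r}.
\]
By Theorem \ref{main} c), $\Ndist(r)$ has the exact order $r^{3/2}e^{1/r}$. On the line, $O(r^2e^{1/r})$ iterations suffice by Remark \ref{line}. The usual Fej\'er argument, based on $d_{k-1}^2-d_k^2\ge2\gamma\Phi(d_k)$, leads instead to $\int_r^1s\,ds/\Phi(s)\sim re^{1/r}$. The true order lies strictly between these two.
\end{example}

\section{Conclusions}\label{s5}
Under R-continuity with an arbitrary modulus, the worst-case complexity of $\PPA$ for the residual and for the objective gap is given by \eqref{TV}, up to an additive logarithm. Two questions remain open here. The first is the exact constant for the distance to the solution set. The second is the exact size of the logarithmic remainder, which affects the leading term when $\rho(s)=O(s)$.

\end{document}
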